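# A DIRECT PROOF OF THE APPROXIMATION OF BV FUNCTIONS BY PIECEWISE CONSTANTS ON RECTANGULAR GRIDS

Claude

*Autonomous unpublished manuscript*

**Key Words:** Bounded Variation Functions, Anisotropic Total Variation, Piecewise Constant Approximation.

**AMS Subject Classification:** 26B30, 49M25, 65D15.

**Abstract**

Let $\Omega$ be a bounded Lipschitz domain and $1\le r<\infty$. Casas, Kunisch and Pola showed that, on any sequence of rectangular grids with mesh size tending to zero, every $u\in BV(\Omega)\cap L^r(\Omega)$ is the $L^r$ limit of piecewise constant functions whose $l_1$ total variations converge to that of $u$. We give a short, self-contained proof. The approximants are cell averages of translates of $u$, and their variation is estimated by one integration by parts. The function $u$ is never smoothed or extended as a $BV$ function, and the jumps of the approximants are never computed. The proof requires only that the boundary be locally a continuous graph, and the approximation is linear and preserves constant bounds.

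## 1 A problem of approximation

Image recovery and the identification of discontinuous coefficients lead to problems of the form

$$(\mathrm P)\qquad \min_{u\in K}\ F(u)=J(u)+\beta\int_\Omega|\nabla u|,\qquad\text{where}\quad \int_\Omega|\nabla u|=\sum_{k=1}^n\int_\Omega|\partial_{x_k}u| .$$

To discretize (P) with functions that are constant on pixels, one needs to know that such functions can approximate both $u$ and its total variation. This is the approximation theorem of Casas, Kunisch and Pola. It is stated in [4, Theorem 5.2], and the proof belongs to the companion paper [5, Theorem 3.4]. The choice of the $l_1$ norm of the gradient is essential; see [4, Remark 5.3] and Fitzpatrick and Keeling [7]. Related results were obtained by Bělík and Luskin [3].

We know of two ways to reach the theorem with standard tools. The first uses those assembled in [4]. One approximates $u$ by functions of $C^\infty(\Omega)$, through an $L^r$ version of Giusti [8, Theorem 1.17], and these in turn by functions of $C^\infty(\bar\Omega)$. One then discretizes a smooth function, estimates the sum of the jumps across the faces, and extracts a diagonal sequence. (We have not had access to the text of [5], and our comparison is with this scheme.) The second way is to extend $u$ to a function of $BV(\mathbb R^n)\cap L^r(\mathbb R^n)$ whose gradient gives no mass to $\partial\Omega$, and to take cell averages. The work then lies in the extension theorem, which is proved by localization, bi-Lipschitz changes of variables and reflection; see Ambrosio, Fusco and Pallara [2, Proposition 3.21].

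Here we avoid both the density theorems and the extension theorem. The approximants are given by the formula

$$u_m=\text{cell averages of }\ \sum_i\psi_i(x)\,u(x+t_m\xi_i),$$

where $\{\psi_i\}$ is a fixed partition of unity, the vectors $\xi_i$ point into $\Omega$, and $t_m\to0$. Their variation is bounded directly from its definition as a supremum.

Both ingredients of this formula are known. Inward translation with a partition of unity is the classical device for smoothing up to the boundary; see Adams and Fournier [1, Theorem 3.22]. Ern and Guermond [6] shrink the domain, mollify and then interpolate, in order to build finite element operators without extensions. Our treatment of the test functions is the commuting property of the interpolant of Raviart and Thomas [11]. The closest work in this respect is that of Kirisits, Scherzer and Setterqvist [9] and Kirisits and Setterqvist [10, Theorem 3.3 and Lemma 4.3]. When $\Omega$ is a union of cells, they prove the dual form of the fact that averaging does not increase the $l_1$ variation. What we add is the observation that the cell average can take the place of the mollifier in the translation argument. One computation then handles the grid and the boundary together, however the cells cut the boundary.

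Section 2 fixes the notation, and Section 3 contains the theorem and its proof. In Section 4 we deduce the convergence of the discretizations of (P) when $J$ is continuous and satisfies the usual hypotheses of the direct method.

## 2 The spaces $BV(\Omega)$ and $V_m$

Let $\Omega\subset\mathbb R^n$ be bounded and open. Functions defined on $\Omega$ are set equal to zero outside $\Omega$, and integrals with no indicated domain are over $\mathbb R^n$. For $u\in L^1(\Omega)$ we write

$$\int_\Omega|\partial_{x_k}u|=\sup\left\{\int u\,\partial_{x_k}v\,dx:\ v\in C_0^\infty(\Omega),\ \|v\|_\infty\le1\right\},\tag{1}$$

where $C_0^\infty$ denotes smooth functions with compact support. The space $BV(\Omega)$ consists of those $u$ for which (1) is finite for $1\le k\le n$.

Fix an open box $D=\prod_k(a_k,b_k)\supset\Omega$. For each $m$, an arbitrary finite subdivision of every interval $(a_k,b_k)$ divides $D$ into open boxes, called cells. Let $\delta_m$ be the largest diameter of a cell. **We assume only that $\delta_m\to0$**, or equivalently that the longest edge tends to zero. We denote by

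- $V_m$ the space of functions on $\Omega$ that are constant on $Q\cap\Omega$ for every cell $Q$;
- $G_m$ the union of the closures of the cells that meet $\Omega$;
- $E_mf$ the function that equals the mean of $f$ on each cell and vanishes outside $D$.

Clearly $\int (E_mf)\varphi\,dx=\int f\,(E_m\varphi)\,dx$ for $f\in L^1(\mathbb R^n)$ and $\varphi\in L^\infty(\mathbb R^n)$. We need three elementary facts.

**Proposition 2.1** *1) The quantity (1) is lower semicontinuous in $L^1(\Omega)$.*

*2) If $u\in BV(\Omega)$, if $g$ and $\partial_{x_k}g$ belong to $L^\infty(\mathbb R^n)$, and if $g$ vanishes outside a compact subset of $\Omega$, then*

$$\int u\,\partial_{x_k}g\,dx\le\|g\|_\infty\int_\Omega|\partial_{x_k}u|.$$

*3) For $1\le r<\infty$, $E_m$ is a contraction of $L^r(\mathbb R^n)$, and $E_mu\to u$ in this space for every $u\in L^r(\Omega)$.*

*Proof:* 1) It is a supremum of continuous functionals.

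2) Use the mollifications of $g$ in (1). They are bounded by $\|g\|_\infty$, and their $k$-th derivatives converge to $\partial_{x_k}g$ boundedly and almost everywhere.

3) The first claim is Jensen's inequality. The second holds for $u\in C_0^\infty(\Omega)$ by uniform continuity, and hence for all $u\in L^r(\Omega)$ by the first. $\square$

## 3 Approximation of $BV(\Omega)$

We say that $\Omega$ has a *continuous boundary* if every point of $\partial\Omega$ has a bounded open neighborhood $U$ such that, in suitable Cartesian coordinates,

$$\Omega\cap U=\{y\in U:\ y_n>\gamma(y_1,\dots,y_{n-1})\}$$

with $\gamma$ continuous on $\mathbb R^{n-1}$. Lipschitz domains have this property, so the following statement contains [4, Theorem 5.2].

**Theorem 3.1** *Let $\Omega$ be a bounded open set with a continuous boundary, and let $\delta_m\to0$. For every $u\in BV(\Omega)\cap L^r(\Omega)$, $1\le r<\infty$, there are $u_m\in V_m$ such that*

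$$\lim_{m\to\infty}\int_\Omega|u-u_m|^r\,dx=0\quad\text{and}\quad\lim_{m\to\infty}\int_\Omega|\partial_{x_k}u_m|=\int_\Omega|\partial_{x_k}u|,\quad 1\le k\le n.\tag{2}$$

*In particular $\int_\Omega|\nabla u_m|\to\int_\Omega|\nabla u|$. Moreover $u_m$ depends linearly on $u$, and if $a\le u\le b$ in $\Omega$ for constants $a,b$, then $a\le u_m\le b$ in $\Omega$.*

*Proof:* **The approximants.** Cover $\bar\Omega$ by finitely many bounded open sets $U_i$, each with a unit vector $\xi_i$ and a continuous function $\rho_i$ on $\mathbb R^n$ satisfying

$$\Omega\cap U_i=\{x\in U_i:\rho_i(x)>0\},\qquad \rho_i(x+t\xi_i)=\rho_i(x)+t .$$

Near a boundary point we take $\rho_i=y_n-\gamma(y_1,\dots,y_{n-1})$. The covering is completed by $\Omega$ itself, with $\rho_i$ equal to $x_n$ plus a large constant. Choose nonnegative $\psi_i\in C_0^\infty(U_i)$ with $\sum_i\psi_i=1$ in a neighborhood of $\bar\Omega$, and put

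$$t_m=\max_i\ \sup\{|\rho_i(x)-\rho_i(y)|:\ x,y\in U_i,\ |x-y|\le\delta_m\}.$$

By uniform continuity, $t_m\to0$. For all large $m$ we have $\sum_i\psi_i=1$ on $G_m$ and

$$(G_m\cap\operatorname{supp}\psi_i)+t_m\xi_i\subset\Omega\quad\text{for every } i.\tag{3}$$

Indeed, given $x\in G_m\cap\operatorname{supp}\psi_i$, take $y\in\Omega$ with $|x-y|\le\delta_m$. Once $\delta_m$ and $t_m$ are smaller than the distance from $\operatorname{supp}\psi_i$ to $\partial U_i$, both $y$ and $x+t_m\xi_i$ lie in $U_i$, and

$$\rho_i(x+t_m\xi_i)=\rho_i(x)+t_m\ge\rho_i(y)>0 .$$

For these $m$ we define

$$f_m(x)=\sum_i\psi_i(x)\,u(x+t_m\xi_i),\qquad u_m=(E_mf_m)|_\Omega .$$

For the finitely many other $m$, let $u_m$ be the mean of $u$ over $\Omega$. The map $u\mapsto u_m$ is linear. It preserves constant bounds because, by (3), $f_m$ is on $G_m$ a convex combination of values of $u$ in $\Omega$.

Translations are continuous in $L^r(\mathbb R^n)$, so $f_m\to\sum_i\psi_iu=u$ in that space. By Proposition 2.1,

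$$\|u_m-u\|_{L^r(\Omega)}\le\|f_m-u\|_{L^r(\mathbb R^n)}+\|E_mu-u\|_{L^r(\mathbb R^n)}\longrightarrow0 .$$

**The variation.** Fix $k$, a large $m$, and $v\in C_0^\infty(\Omega)$ with $|v|\le1$. On each cell, let $w$ be the affine function of $x_k$ that takes, on the two faces orthogonal to the $k$-th axis, the mean values of $v$ over those faces. Set $w=0$ outside $D$.

Cells that are adjacent in this direction share a whole face, and $v=0$ on $\partial D$. Hence $w$ is continuous and piecewise affine on almost every line parallel to the $k$-th axis. By the fundamental theorem of calculus, its slope on a cell is the mean of $\partial_{x_k}v$ over the cell. Also, $v$ vanishes on the closure of any cell that does not meet $\Omega$. Thus

$$\partial_{x_k}w=E_m\partial_{x_k}v\ \text{ in }\mathbb R^n,\qquad|w|\le1,\qquad w=0\ \text{ outside }G_m.\tag{4}$$

Now use the symmetry of $E_m$ and the identity $\psi_i\,\partial_{x_k}w=\partial_{x_k}(\psi_iw)-w\,\partial_{x_k}\psi_i$, and translate the variable in each term. We get

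$$\int_\Omega u_m\,\partial_{x_k}v\,dx=\int f_m\,\partial_{x_k}w\,dx=\int u\,\partial_{x_k}g\,dx-\int w\,R_m\,dx,\tag{5}$$

where

$$g(x)=\sum_i(\psi_iw)(x-t_m\xi_i),\qquad R_m(x)=\sum_i\partial_{x_k}\psi_i(x)\,u(x+t_m\xi_i).$$

By (3) and (4), $g$ vanishes outside a compact subset of $\Omega$ and $\partial_{x_k}g$ is bounded. For $x\in\Omega$,

$$|g(x)|\le\sum_i\psi_i(x-t_m\xi_i)\le1+Ct_m,\qquad C=\sum_i\|\nabla\psi_i\|_\infty .$$

Since $R_m$ does not depend on $v$, Proposition 2.1 and (5) give

$$\int_\Omega|\partial_{x_k}u_m|\le(1+Ct_m)\int_\Omega|\partial_{x_k}u|+\|R_m\|_{L^1(\mathbb R^n)}.$$

By the continuity of translations, $R_m$ converges in $L^1(\mathbb R^n)$ to $u\,\partial_{x_k}\sum_i\psi_i$. This limit is zero, because $\sum_i\psi_i=1$ in $\Omega$ and $u=0$ elsewhere. Therefore

$$\limsup_{m\to\infty}\int_\Omega|\partial_{x_k}u_m|\le\int_\Omega|\partial_{x_k}u| ,$$

and lower semicontinuity completes the proof of (2). $\square$

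**Remark 3.2** The boundary enters only through (3), and some hypothesis on it is necessary. Let $D=(-1,1)^2$ and $\Omega=D\setminus(\{0\}\times[0,1))$, and take grids that do not contain the line $x_1=0$. Let $u=x_2$ in $(0,1)^2$ and $u=0$ elsewhere. The gradient of an element of $V_m$, regarded as a function on $D$, gives no mass to the slit. So if $u_m\in V_m$ and $u_m\to u$ in $L^1$, then

$$\liminf_{m\to\infty}\int_\Omega|\nabla u_m|=\liminf_{m\to\infty}\int_D|\nabla u_m|\ge\int_D|\nabla u|=\int_\Omega|\nabla u|+\frac12 .$$

## 4 Convergence of the discrete problems

For completeness we recall how the convergence result of [4, Theorem 5.4] follows, by the usual direct method. Let $\Omega$ be a bounded Lipschitz domain. The only additional tool is the compactness of the embedding $BV(\Omega)\subset L^1(\Omega)$ [2, Theorem 3.23].

Let $\beta>0$ and $1\le p<\infty$. Let $K\subset L^p(\Omega)$ be closed and convex with $K\cap BV(\Omega)\neq\emptyset$, and let $J:K\to\mathbb R$ be bounded below and weakly lower semicontinuous. We suppose that $K$ is bounded, or else that $J(u_j)\to+\infty$ whenever $u_j\in K$, $\|u_j\|_{L^p(\Omega)}\to\infty$ and $\int_\Omega|\nabla u_j|$ stays bounded.

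Given finite dimensional spaces $W_m\subset BV(\Omega)\cap L^p(\Omega)$, we denote by $(\mathrm P_m)$ the problem of minimizing $F$ over $K\cap W_m$.

**Assumption (A)** Every $u\in K\cap BV(\Omega)$ is the limit in $L^p(\Omega)$ of a sequence $u_m\in K\cap W_m$ with $\int_\Omega|\nabla u_m|\to\int_\Omega|\nabla u|$.

By Theorem 3.1, (A) holds for $W_m=V_m$ when $K$ is $L^p(\Omega)$ or is defined by constant bounds $a\le u\le b$.

**Theorem 4.1** *In the above setting, assume (A) and let $J$ be continuous on $K$ for the norm of $L^p(\Omega)$. Then* (P) *and all the problems* $(\mathrm P_m)$ *have solutions. Any sequence $\{\bar u_m\}$ of solutions of* $(\mathrm P_m)$ *is bounded in $BV(\Omega)\cap L^p(\Omega)$, and each subsequence that converges weakly in $L^p(\Omega)$ converges strongly in $L^1(\Omega)$ to a solution of* (P). *If $J$ is strictly convex, the solutions are unique and the whole sequence converges in this sense.*

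*Proof:* A sequence in $K$ on which $F$ is bounded above is bounded in $BV(\Omega)\cap L^p(\Omega)$. It therefore has a subsequence converging strongly in $L^1(\Omega)$ and weakly in $L^p(\Omega)$. The limit lies in $K$, and $F$ is lower semicontinuous along the subsequence. Applied to minimizing sequences, this gives solutions of (P) and, since $W_m$ is closed, of $(\mathrm P_m)$.

Let $u$ solve (P) and take $u_m$ from (A). By the continuity of $J$,

$$F(u)\le F(\bar u_m)\le F(u_m)\longrightarrow F(u).$$

Thus $\{\bar u_m\}$ is a minimizing sequence for (P), and the first paragraph applies to each of its subsequences. If $J$ is strictly convex then so is $F$, which gives uniqueness and hence convergence of the whole sequence. $\square$

**Remark 4.2** The continuity of $J$ is not listed among the hypotheses of [4, Theorem 5.4], but it cannot be omitted. Take $\Omega=(0,1)$, $K=\{0\le u\le1\}$, $W_m=V_m$ and $\beta=1/2$. Let $J$ vanish at $u_0(x)=x$ and equal $1$ elsewhere, so that $J$ is weakly lower semicontinuous. The only solution of (P) is $u_0$, whereas every solution of $(\mathrm P_m)$ is constant.
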